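# Worst-Case Hardness of Extracting Sparse Governing Equations from an Affine Gauge

Claude

*Autonomous unpublished manuscript*

## Abstract

Under suitable assumptions, contrastive learning identifies latent dynamics up to an affine change of coordinates. Muratore and Mathis (2026) propose to obtain symbolic equations by searching this gauge for the sparsest representative. We prove that this search has almost no efficient worst-case guarantee, even when the vector field is known exactly.

A field of fixed degree $\delta$ in $d$ dimensions has $O(d^{\delta+1})$ coefficients. For every $\delta\ge2$ and $0<\varepsilon<1$, it is NP-hard under randomized reductions to distinguish fields with at most $d^2$ terms in some gauge from fields with at least $d^{\delta+1-\varepsilon}$ terms in every gauge. For quadratic fields, this gap is hard for the existential theory of the reals under the same type of reduction.

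For $\delta\ge3$ and the smaller gap $d^2$ versus $d^{\delta-\varepsilon}$, we give a deterministic reduction, and a separate randomized one that tolerates sufficiently small inverse-polynomial errors in polynomially conditioned gauges. As a consequence, approximating the sparsest affine form of an $s$-term polynomial over $\mathbb Q$ or $\mathbb R$ within $s^{1-\varepsilon}$ is NP-hard at a constant degree depending on $\varepsilon$. The previous factor was $s^{1/3-\varepsilon}$, at unbounded degree.

## 1 Introduction

A governing equation is useful to a scientist largely because it is short. Sparse regression builds this preference into system identification (Brunton et al., 2016). When the state is latent, however, its coordinates are also unknown, and an equation that is short in one coordinate system can fill the entire library in another.

Identifiability theory removes most of this freedom. Laiz et al. (2025) show that a temporal contrastive objective determines the state and its dynamics up to an affine map. The DYSCO framework of Muratore and Mathis (2026) extends this to noisy observations, under realizability and regularity assumptions and with infinitely many views. To resolve the remaining gauge, they minimize the number of nonzero coefficients over the affine orbit of the learned field. Their Lorenz experiment leaves spurious terms. Their Appendix C suggests two remedies: better surrogates for the $L_0$ objective, and a student model that may leave the exact orbit.

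This raises a question: *once the dynamics are known up to an affine map, how sparse a description can an efficient algorithm guarantee?* For a fixed library degree $\delta$, we prove the following worst-case results.

- *(i) Almost the whole library.* For every $\delta\ge2$, separating $d^2$ terms from $d^{\delta+1-\varepsilon}$ terms is NP-hard under randomized reductions. The exponent $\delta+1$ is the largest possible.
- *(ii) Deterministic hardness.* For $\delta\ge3$, separating $d^2$ from $d^{\delta-\varepsilon}$ is NP-hard under deterministic reductions.
- *(iii) Inexact equations.* Under randomized reductions, the gap in (ii) persists for students with sufficiently small inverse-polynomial error and polynomially conditioned gauges.
- *(iv) Single polynomials.* Over $\mathbb Q$ and $\mathbb R$, we raise the inapproximability of the sparsest affine form from $s^{1/3-\varepsilon}$ to $s^{1-\varepsilon}$, at degree $O(1/\varepsilon)$. A factor $s$ is trivial.

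**Related Work** Champion et al. (2019) learn coordinates and sparse equations jointly. Schmidt et al. (2026) explore sparsity priors as a way to narrow the affine equivalence class. Our subject is the complexity of the underlying search over coordinates.

The closest result is due to Baraskar, Dewan, Saha and Sinha (2024). They prove that, over any field, the sparsest affine form of an $s$-term polynomial is NP-hard to approximate within $s^{1/3-\varepsilon}$, and they remark that the exponent may be improvable. Their degrees grow with the instance, so their reductions do not address a fixed library.

Chillara et al. (2023) study sparsification by translations alone, which Bläser et al. (2025) prove complete for the existential theory of the reals, $\exists\mathbb R$. At fixed degree, a translation changes the number of terms by at most a constant factor. Gottlieb and Neylon (2010) obtain subpolynomial hardness factors for sparsifying a matrix by a one-sided change of basis. On the positive side, Baraskar, Dewan and Saha (2024) give an efficient equivalence test for a model of random sparse polynomials.

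Our proof draws on three older ideas: lower bounds by transcendence degree (Bürgisser et al., 1997, Chapter 5), $\varepsilon$-net sampling (Haussler and Welzl, 1987), and Jennrich's observation that a few slices can determine the factors of a tensor (Harshman, 1970). The new ingredient is a compression argument that controls all cancellations between equations, with no independence assumption on the factors.

## 2 The Affine Gauge Can Hide Sparse Equations

**Problem definition** Let $f(x)=\Theta\,\Xi(x)$ be a vector field on $\mathbb R^d$, where $\Xi$ lists the $\binom{d+\delta}{\delta}$ monomials of degree at most $\delta$. Write $\|f\|_0$ for the number of nonzero entries of $\Theta$. A *gauge* is a pair $L\in\mathrm{GL}_d(\mathbb R)$, $b\in\mathbb R^d$. The objective of Muratore and Mathis is

$$
\operatorname{sp}(f)=\min_{L,b}\|f^{L,b}\|_0,\qquad f^{L,b}(z)=Lf\big(L^{-1}(z-b)\big).
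$$

Inputs have integer coefficients written in binary. A randomized reduction runs in polynomial time and produces an instance on the correct side of the gap with probability at least $2/3$.

**Model definition** Our hard instances are *cascades*,

$$
\dot x=-x,\qquad \dot y=-y+H(x),
$$

where the components of $H$ are forms (homogeneous polynomials) of degree $\delta\ge2$. The time-$\Delta$ map is

$$
(x,y)\mapsto\Big(e^{-\Delta}x,\;e^{-\Delta}y+\tfrac{e^{-\Delta}-e^{-\delta\Delta}}{\delta-1}H(x)\Big).
$$

This is a smooth diffeomorphism, as the DYSCO theorem requires of the transition, and every trajectory converges to the origin.

**Theorem 1 (Hardness of symbolic recovery).** *Fix $\delta\ge2$ and $0<\varepsilon<1$. For cascades $f$ of degree $\delta$ on $\mathbb R^d$, it is NP-hard under randomized reductions to distinguish*

$$
\operatorname{sp}(f)\le d^2\qquad\text{from}\qquad \operatorname{sp}(f)\ge d^{\delta+1-\varepsilon}.
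$$

*For $\delta=2$, the problem is also $\exists\mathbb R$-hard under randomized reductions.*

*Proof.* See Appendix A. ∎

Suppose, then, that a field is promised to have a form with no more terms than a $d\times d$ matrix. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm can, for all such fields, find a rational gauge with fewer than $d^{\delta+1-\varepsilon}$ terms.

## 3 Reduction Setup

**Seeds** A *seed* consists of integer forms $P_1,\dots,P_R$ of degree $\delta$ on $\mathbb R^n$ and an integer $1\le k<n$.

- It is *positive* if, in some real linear coordinates $(\xi',\xi'')\in\mathbb R^{n-k}\times\mathbb R^k$, every $P_r$ has degree at most one in $\xi''$.
- It is *negative* if the $P_r$ do not all vanish on any $k$-dimensional real subspace.

By appending zero forms, we assume $R\ge n^\delta$.

**Graph seeds** For each $\gamma>0$, it is NP-hard to distinguish $n$-vertex graphs with independence number at least $n^{1-\gamma}$ from those with independence number at most $n^\gamma$ (Håstad, 1999; Zuckerman, 2007). Take $\gamma=1/(2\delta)$ and $k=4\lceil\sqrt n\rceil$, and assume that $n$ exceeds a large constant. For every $\delta$-clique $Q$, include the form $P_Q(\xi)=\prod_{v\in Q}\xi_v$.

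In the first case, let $\xi''$ consist of the coordinates of an independent set of size $k$. Each clique meets this set at most once, so the seed is positive.

In the second case, use the Erdős–Szekeres bound: a graph with no $\delta$-clique and independence number at most $a$ has fewer than $(a+1)^{\delta-1}$ vertices. It gives

$$
\text{every set of at least }k/2\text{ vertices contains a }\delta\text{-clique}.\tag{1}
$$

A $k$-dimensional subspace projects surjectively onto some $k$ coordinates. These contain a clique $Q$, and $P_Q$ does not vanish on the subspace. The seed is therefore negative.

**Quadratic seeds** Deciding whether integer polynomials of degree at most two have a common zero in the closed unit ball is $\exists\mathbb R$-complete (Schaefer, 2013). Homogenize them to degree two with a variable $\xi_0$, add the form $\|\xi\|^2+\xi_*^2-\xi_0^2$ with another new variable $\xi_*$, and set $k=1$.

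The resulting forms have a common nonzero real zero exactly when the original instance is solvable. If they have one, taking it as the $\xi''$-axis shows that the seed is positive. Otherwise the seed is negative.

**Lifted field** Let $m=R^e$, where the integer constant $e$ is sufficiently large in terms of the fixed parameters of each theorem. Put

$$
p=(n-k)m,\qquad d=p+Rm,\qquad\text{so that}\qquad n^\delta m\le d\le2Rm.
$$

Since $4\le R\le d^{1/e}$, any fixed power of $R\log d$ is below $d^\varepsilon$ once $e$ is large. For $A\in\mathbb R^{nm\times p}$, divided into blocks $A_1,\dots,A_m$ of $n$ rows, define the cascade $f_A$ on $\mathbb R^d$ by

$$
\dot x=-x,\qquad \dot y_{r,j}=-y_{r,j}+P_r(A_jx),\qquad r\le R,\ j\le m.
$$

The $m$ copies of the seed compete for $p$ coordinates, or $n-k$ per copy. This is enough for a positive seed.

**Lemma 1.** *Let the seed be positive, with $\xi'=B\xi$. Suppose that the $p\times p$ matrix $A'$ obtained by stacking $BA_1,\dots,BA_m$ is invertible. Then the gauge $L=\operatorname{diag}(A',I)$, $b=0$ leaves at most $d$ terms in each equation of $f_A$.*

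*Proof.* The linear part $-I$ is unchanged. Each $P_r$ is a sum of at most $n^{\delta-1}$ products of a monomial in $\xi'$ with one linear form. The entries of $BA_jx$ are now coordinates, so each equation has at most $1+n^{\delta-1}p\le n^\delta m\le d$ terms. ∎

**Cost metric** Let $\tau(A)$ be the least total number of terms in $d$ real forms $g_1,\dots,g_d$ of degree $\delta$ on $\mathbb R^d$ such that, for some $X\in\mathbb R^{p\times d}$ of rank $p$,

$$
P_{r,j}(z):=P_r(A_jXz)\in\operatorname{span}(g_1,\dots,g_d)\qquad\text{for all }r,j.\tag{2}
$$

Given a gauge, let $X$ be the first $p$ rows of $L^{-1}$. The degree-$\delta$ part of $f_A^{L,b}$ is $L$ applied to the vector $(0,(P_{r,j}))$, so its components satisfy (2). Hence

$$
\operatorname{sp}(f_A)\ge\tau(A).\tag{3}
$$

## 4 Results

**Approximation ratio** The rank of $\Theta$ is gauge invariant, so $\operatorname{sp}(f)\ge\operatorname{rank}\Theta$. A basis adapted to the column space of $\Theta$ leaves only $\operatorname{rank}\Theta$ nonzero equations. Gaussian elimination therefore approximates $\operatorname{sp}(f)$ within $\binom{d+\delta}{\delta}=O(d^\delta)$. Theorem 1 excludes the ratio $d^{\delta-1-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

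The restriction $\delta\ge2$ is necessary. For $\delta=1$, the rational canonical form always gives at most $3d$ terms.

**Deterministic hardness** Taking $A$ to be a Vandermonde matrix removes the randomness, at the cost of one power of $d$.

**Theorem 2.** *Fix $\delta\ge3$ and $0<\varepsilon<1$. For cascades of degree $\delta$, it is NP-hard under deterministic reductions to distinguish $\operatorname{sp}(f)\le d^2$ from $\operatorname{sp}(f)\ge d^{\delta-\varepsilon}$.*

**Inexact equations** Call a field $g$ of degree at most $\delta$ a *$(\kappa,\eta)$-student* of $f$ if there is a gauge with $\|L\|\|L^{-1}\|\le\kappa$ for which all coefficients of $L^{-1}g(L\,\cdot+b)-f$ have absolute value at most $\eta$. The next result requires neither large coefficients nor exact cancellation.

**Theorem 3.** *Fix $\delta\ge3$, $0<\varepsilon<1$ and $c\ge3$. There is $C=C(\delta,c)$ such that, for cascades $f$ of degree $\delta$ with integer coefficients of absolute value at most $\delta!$, the following cases are NP-hard to distinguish under randomized reductions:*

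1. *some $(d^3,0)$-student of $f$ has at most $d^2$ terms;*
2. *every $(d^c,d^{-C})$-student of $f$ has at least $d^{\delta-\varepsilon}$ terms.*

Theorems 2 and 3 are proved in Appendix B.

**Single polynomials** For a polynomial $F$, let $\operatorname{sp}(F)$ be the least number of terms after an invertible affine substitution.

**Corollary 4.** *Fix $D\ge3$ and a sufficiently small $\varepsilon>0$. Let $F$ be an integer form of degree $D$ with $s$ terms, and allow substitutions over $\mathbb Q$ or over $\mathbb R$. Approximating $\operatorname{sp}(F)$ within $s^{1-2/D-\varepsilon}$ is NP-hard under randomized reductions. For $D\ge4$, approximating it within $s^{1-3/D-\varepsilon}$ is NP-hard under deterministic reductions.*

*Proof.* Take a graph seed with $\delta=D-1$ and set $F=\sum_{r,j}y_{r,j}P_r(A_jx)$, so $s\le d^D$. For a positive seed, the gauge of Lemma 1 is rational and leaves at most $d^2$ terms.

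After any substitution, the top-degree part has the form $F(L^{-1}z)$. Its partial derivatives satisfy (2), and each term contributes to at most $D$ of them. Thus $\operatorname{sp}(F)\ge\tau(A)/D$.

For negative seeds, Appendix A gives $\tau(A)\ge d^{D-\varepsilon}$ with random $A$, and Appendix B gives $\tau(A)\ge d^{D-1-\varepsilon}$ with Vandermonde $A$. The gaps $d^{D-2-\varepsilon}/D$ and $d^{D-3-\varepsilon}/D$ exceed the stated factors for large $d$. ∎

## 5 Discussion

Affine identifiability and symbolic recovery are separated by a computational barrier. Our reductions hand the algorithm an exact member of the orbit, so a more accurate estimate of the field does not remove it. The bounds apply to every polynomial-time method, whichever sparsity surrogate it uses. Under the stated complexity assumptions, a useful guarantee needs a hypothesis beyond the existence of a form with $d^2$ terms.

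**Limitations** The results are worst-case and asymptotic in $d$, and do not explain the outcome of a three-dimensional experiment. A factor of about $d$ remains between our upper and lower bounds on the approximation ratio. Theorem 3 does not cover constant errors or arbitrarily ill-conditioned gauges. We also do not treat side information that shrinks the gauge group, such as latent noise known to be isotropic in the sparse coordinates.

# Supplementary Material

## A Proof of Theorem 1

We identify linear forms with vectors and forms of degree $\delta$ with symmetric tensors. Each monomial corresponds to at most $\delta!$ tensor entries.

A real subspace is *defined over* a field $K\subset\mathbb R$ if it has a basis with entries in $K$. By Gaussian elimination, this property is preserved by sums, intersections, tensor products, annihilators and images under $K$-matrices. One such subspace inside another has a complement defined over $K$.

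Set

$$
h=21R^2,\qquad \sigma=nh^2(h+2)\lceil\ln d\rceil,\qquad S=\frac{d^{\delta+1}}{2\,\delta!\,h\,\sigma^{\delta-1}}.
$$

For large $e$, we have $m\ge n$, $d\ge\delta h\sigma$ and $S\ge d^{\delta+1-\varepsilon}$.

Steps 1–5 prove that $\tau(A)>S$ whenever the seed is negative and the entries of $A$ are algebraically independent over $\mathbb Q$. The idea is that sparse equations would describe $A$ with too few real numbers. Step 6 passes to integer matrices.

Suppose that $\tau(A)\le S$, with witnesses $X,g_1,\dots,g_d$. Let $U_j\subset\mathbb R^d$ be the row space of $A_jX$. Since $p\ge n$, we have $\dim U_j=n$. Also, $P_{r,j}\in U_j^{\otimes\delta}$.

**Step 1: A few sparse slices detect dense linear forms.** For $a=1,\dots,\delta-1$, let $\pi_a:\mathbb R^d\to\mathbb R^\sigma$ read $\sigma$ coordinates, all chosen independently and uniformly. Put $\Pi=\pi_1\otimes\cdots\otimes\pi_{\delta-1}\otimes\mathrm{id}$. We show that some choice has both of the following properties.

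- **(S1)** The tensors $\Pi g_i$ have at most $d^2/h$ nonzero entries in total.
- **(S2)** If $Y$ is a sum of at most $h$ of the spaces $U_j$, then for every $a$, each vector of $Y\cap\ker\pi_a$ has at most $d/h$ nonzero entries.

The expected count in (S1) is at most $(\sigma/d)^{\delta-1}\delta!\,S=d^2/(2h)$. By Markov's inequality, (S1) holds with probability at least $1/2$.

For (S2), fix $a$ and $Y$, and reveal the samples in $nh$ batches of size $h(h+2)\lceil\ln d\rceil$. Track the subspace of $Y$ that vanishes on the samples seen so far. If it contains a vector with more than $d/h$ nonzero entries, the next batch lowers its dimension except with probability at most $d^{-h-2}$.

Since $\dim Y\le nh$, such a vector survives all batches with probability at most $nh\,d^{-h-2}$. There are at most $\delta d^h$ pairs $(a,Y)$, so (S2) fails with probability at most $\delta nh/d^2<1/2$. Fix samples satisfying both properties.

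**Step 2: A small subspace absorbs the mixing between equations.** Let $\mathcal G=\operatorname{span}(\Pi g_1,\dots,\Pi g_d)$. For a subspace $Y\subset\mathbb R^d$, define

$$
E(Y)=\mathcal G\cap\Big(\pi_1(Y)\otimes(\mathbb R^\sigma)^{\otimes(\delta-2)}\otimes\mathbb R^d\Big).
$$

By (2), $\Pi P_{r,j}\in E(U_j)$. Start with $Z=0$, and replace $Z$ by $Z+U_j$ whenever this increases $\dim E(Z)$ by more than $d/h$. Since $\dim\mathcal G\le d$, there are at most $h-1$ replacements. At termination,

$$
\dim E(Z+U_j)-\dim E(Z)\le d/h\qquad\text{for all }j,\tag{4}
$$

and (S2) applies to every $Z+U_j$.

**Step 3: The sampled data generate a small field.** We build $K\subset\mathbb R$ by adjoining three groups of numbers to $\mathbb Q$.

1. Adjoin the nonzero entries of the $\Pi g_i$, the entries of a basis of $Z$, and the entries of a basis of each $\pi_1(U_j)$. This takes at most $d^2/h+nhd+\sigma d$ numbers. The spaces $Z$, $E(Z)$ and $E(Z+U_j)$ are now defined over the field.

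2. Choose a complement of $E(Z)$ in each $E(Z+U_j)$, with a basis over this field. Write
   $$
   \Pi P_{r,j}=T_{r,j}+T'_{r,j},\qquad T'_{r,j}\in E(Z),\tag{5}
   $$
   with $T_{r,j}$ in the complement. Adjoin the coordinates of each $T_{r,j}$ in that basis. By (4) and $Rm\le d$, this takes at most $d^2/h$ numbers. Every $T_{r,j}$ now has entries in the field.

3. Put $N_{j,a}=\{u\in U_j:\pi_au\in\pi_a(Z)\}$ and $N_j=\sum_aN_{j,a}$. Choose a basis of $N_j$ from $\bigcup_aN_{j,a}$. By (S2), each basis vector is an element of $Z$ plus a vector with at most $d/h$ nonzero entries. Adjoin these entries and the at most $nh$ coordinates of the element of $Z$. There are at most $nm\le d$ basis vectors in all, so this takes at most $d^2/h+nhd$ numbers. Every $N_j$ is now defined over the field.

The number of generators of $K$ is at most

$$
3d^2/h+(2nh+\sigma)d\le3d^2/h+2\sigma d\le4d^2/h.
$$

**Step 4: The linear forms over this field cut out zeros of the seed.** Fix $j$, and let $\zeta\in\mathbb R^d$ be orthogonal to $U_j\cap K^d$. We claim that $P_{r,j}(\zeta)=0$ for every $r$.

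Take $\mu_1,\dots,\mu_{\delta-1}\in K^\sigma$ with $\mu_1\perp\pi_1(Z)$, and contract the first $\delta-1$ modes of $\Pi P_{r,j}$ against them. The result lies in $U_j$, because $P_{r,j}\in U_j^{\otimes\delta}$. It also lies in $K^d$, because the contraction kills $T'_{r,j}$ in (5). Therefore

$$
\big\langle\Pi P_{r,j},\ \mu_1\otimes\cdots\otimes\mu_{\delta-1}\otimes\zeta\big\rangle=0.\tag{6}
$$

The space $\pi_1(Z)^\perp$ is defined over $K$. By multilinearity, (6) thus holds for all real $\mu_a$ with $\mu_1\perp\pi_1(Z)$.

Since $N_j\subset U_j$ is defined over $K$, the vector $\zeta$ is orthogonal to each $N_{j,a}$. This space is the kernel of the map $U_j\to\mathbb R^\sigma/\pi_a(Z)$, so the functional $\langle\cdot,\zeta\rangle$ on $U_j$ factors through that map. Hence there is $\mu_a\perp\pi_a(Z)$ with $\langle\pi_au,\mu_a\rangle=\langle u,\zeta\rangle$ for all $u\in U_j$. For these choices, the left side of (6) equals $P_{r,j}(\zeta)$, which proves the claim.

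**Step 5: A negative seed forces too many relations.** Choose a matrix $B_j$ such that the rows of $B_jA_jX$ lie in $K^d$ and form a basis of the real span of $U_j\cap K^d$. The map $A_jX$ is onto $\mathbb R^n$, so Step 4 shows that all $P_r$ vanish on $\ker B_j$. The seed is negative, so $B_j$ has at least $n-k+1$ rows, and they are independent.

Adjoin the at most $n^2m\le d$ entries of the $B_j$ to obtain a field $K'$ with at most $5d^2/h$ generators. The matrix $\widehat B=\operatorname{diag}(B_1,\dots,B_m)$ has at least $p+m$ rows, all independent.

The product $\widehat BAX$ has entries in $K'$ and rank at most $p$. Its left kernel therefore contains $m$ independent vectors over $K'$. Since $X$ has full row rank, these vectors also annihilate $\widehat BA$. Multiplying them by $\widehat B$ gives $m$ independent $K'$-linear relations among the rows of $A$.

Thus $m$ rows of $A$ are $K'$-linear combinations of the others. Comparing transcendence degrees over $\mathbb Q$,

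$$
nmp\le\operatorname{trdeg}K'(A)\le5d^2/h+(nm-m)p.
$$

It follows that $m^2\le mp\le5d^2/h\le\tfrac{20}{21}m^2$, a contradiction.

**Step 6: Random integers behave generically.** We use effective quantifier elimination (Basu et al., 2006, Theorem 14.16). Consider a set in $\mathbb R^{q+\nu}$ defined by any Boolean combination of sign conditions on $t$ polynomials of degree at most $D_0\ge2$. Its projection to $\mathbb R^q$ is defined by sign conditions on polynomials whose number and degrees are at most $(tD_0)^{O(q\nu)}$.

The set $\mathcal B=\{A:\tau(A)\le S\}$ is such a projection. The quantified variables are $X$, a right inverse of $X$, the coefficients of the $g_i$, and the coefficients of the linear combinations in (2). Here $q,\nu,t\le d^{O_\delta(1)}$ and $D_0\le2\delta$.

Let $\Psi$ be the product of the nonzero polynomials in the resulting description. Its degree is at most $2^{d^{O_\delta(1)}}$. If $A\in\mathcal B$ and $\Psi(A)\ne0$, then $\mathcal B$ contains a neighborhood of $A$, and hence a matrix with algebraically independent entries. For a negative seed, Steps 1–5 exclude this. So $\Psi$ vanishes on $\mathcal B$.

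Draw the entries of $A$ independently and uniformly from $\{1,\dots,M\}$, where $M=2^{d^{c_1}}$ and $c_1=c_1(\delta)$ is large. By the Schwartz–Zippel lemma, a nonzero real polynomial of degree $D_1$ vanishes at $A$ with probability at most $D_1/M$.

- For a negative seed, apply this to $\Psi$. With probability at least $2/3$, we get $\operatorname{sp}(f_A)\ge\tau(A)>S\ge d^{\delta+1-\varepsilon}$.
- For a positive seed, apply it to $\det A'$. This polynomial has degree $p$ and is nonzero because $B$ is surjective. With probability at least $2/3$, Lemma 1 gives $\operatorname{sp}(f_A)\le d^2$.

The reduction only samples $A$ and expands $f_A$, which takes polynomial time. Graph seeds give NP-hardness, and quadratic seeds give $\exists\mathbb R$-hardness. ∎

## B Proofs of Theorems 2 and 3

Both proofs use graph seeds. We find one product $P_{Q,j}$ whose factors are all dense, and count its monomials. Put $W=m/n$.

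**Lemma 2.** *Assume (1). Mark some entries of $AX$ so that at least $p$ columns each have fewer than $p+km/4$ unmarked entries. Then there are a block $j$ and a $\delta$-clique $Q$ such that each row of $A_jX$ indexed by $Q$ has at least $W$ marked entries.*

*Proof.* Call a row *light* if it has fewer than $W$ marks. Suppose that $p+km/2$ rows are light. Together they have fewer than $nmW=m^2$ marks. But each of the $p$ columns has more than $km/4\ge m$ marks in these rows, giving more than $pm\ge m^2$ marks.

Hence more than $nm-p-km/2=km/2$ rows are not light. Some block contains more than $k/2$ of them, and (1) supplies the clique. ∎

**Lemma 3.** *Let $u_1,\dots,u_\delta\in\mathbb R^d$, $d\ge2$, and consider the symmetric tensor of $\prod_v\langle u_v,z\rangle$.*

1. *If each $u_v$ has at least $W$ nonzero entries, the tensor has at least $\lfloor W/(2\delta)\rfloor^\delta$ nonzero entries.*
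2. *Suppose that all entries of the $u_v$ have absolute value at most $d$, and each $u_v$ has at least $W$ entries of absolute value at least $\beta=d^{-c-3}$. Then the tensor has at least $\lfloor W/(C_1\log d)\rfloor^\delta$ entries of absolute value at least $d^{-C_1}$, where $C_1=C_1(\delta,c)$.*

*Proof.* Let $\xi_i=(u_{1,i},\dots,u_{\delta,i})\in\mathbb R^\delta$. Let $T$ be the symmetric multilinear form that polarizes the product of the $\delta$ coordinates. The tensor entries are $T(\xi_{i_1},\dots,\xi_{i_\delta})$.

*Part 1.* Put $w=\lfloor W/(2\delta)\rfloor$. Start with $J=\{1,\dots,d\}$, and delete at most $w$ indices whenever doing so lowers the rank of $\{\xi_i:i\in J\}$. There are at most $\delta$ rounds, so fewer than $W$ indices are deleted. At termination, a linear functional that is nonzero on one surviving $\xi_i$ is nonzero on more than $w$ of them.

No coordinate vanishes on the span of the surviving vectors, so neither does the product of the coordinates. Thus $T$ is nonzero on some tuple from $J^\delta$. Replace its indices one at a time. At each position, more than $w$ choices keep $T$ nonzero, which gives at least $w^\delta$ tuples.

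*Part 2.* Put $t_0=(\beta/(2\delta^2))^\delta$ and $\rho=t_0/(2d)^{2\delta}$, and define

$$
\Gamma(J)=\rho^2I+\sum_{i\in J}\xi_i\xi_i^\top.
$$

Now delete at most $w$ indices whenever doing so more than halves $\det\Gamma(J)$. The determinant stays between $\rho^{2\delta}$ and $(1+\delta d^3)^\delta$, so there are $O_{\delta,c}(\log d)$ rounds. With $w=\lfloor W/(C_1\log d)\rfloor$ and $C_1$ large, fewer than $W$ indices are deleted.

At termination, let $J'\subset J$ have size at most $w$. The eigenvalues of $\Gamma(J)^{-1}\Gamma(J\setminus J')$ lie in $(0,1]$ and have product at least $1/2$. Hence

$$
\Gamma(J\setminus J')\succeq\tfrac12\Gamma(J).\tag{7}
$$

For each $v$, choose $i_v\in J$ with $|u_{v,i_v}|\ge\beta$. For uniform $\lambda\in[-1,1]^\delta$, each coordinate of $\sum_v\lambda_v\xi_{i_v}$ has absolute value below $\beta/(2\delta)$ with probability at most $1/(2\delta)$. For some $\lambda$, the product of the coordinates therefore has absolute value at least $(\beta/(2\delta))^\delta$. Expanding it into $\delta^\delta$ terms gives a tuple from $J^\delta$ with $|T|\ge t_0$.

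Suppose that a tuple has $|T|\ge t\ge t_0/(2d)^\delta$. Freeing one position gives a functional $\phi$ with $\|\phi\|\le d^{\delta-1}$, so $\rho\|\phi\|\le t/2$. By (7), whenever $|J'|\le w$,

$$
\sum_{i\in J\setminus J'}\phi(\xi_i)^2\ge t^2/2-\rho^2\|\phi\|^2\ge t^2/4.
$$

Consequently, more than $w$ indices in $J$ satisfy $|\phi(\xi_i)|\ge t/(2d)$. Replacing the positions in turn gives at least $w^\delta$ tuples with $|T|\ge t_0/(2d)^\delta\ge d^{-C_1}$. ∎

**Proof of Theorem 2.** Let row $i$ of $A$ be $(1,i,\dots,i^{p-1})$, so that any $p$ rows are independent. For a positive graph seed, $A'$ consists of $p$ rows of $A$, and Lemma 1 applies.

For a negative graph seed, take any $X$ of rank $p$ and mark the nonzero entries of $AX$. At least $p$ columns of $X$ are nonzero, and each corresponding column of $AX$ has fewer than $p$ zeros. By Lemma 2 and Part 1 of Lemma 3, some $P_{Q,j}$ has at least $\lfloor W/(2\delta)\rfloor^\delta/\delta!$ monomials.

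Each of these monomials occurs in some $g_i$ in (2). Since $W\ge d/(2R^2)$, we obtain $\tau(A)\ge d^{\delta-\varepsilon}$ for large $e$, and (3) concludes the proof. ∎

**Proof of Theorem 3.** Let $A$ have independent uniform $\pm1$ entries. The coefficients of $f_A$ then have absolute value at most $\delta!$. Rudelson and Vershynin (2009, Theorem 1.1) prove that an $N\times p$ random sign matrix with $N\ge p$ satisfies

$$
\Pr\Big[s_{\min}\le\lambda\big(\sqrt N-\sqrt{p-1}\big)\Big]\le(C_0\lambda)^{N-p+1}+\exp(-c_0N)\tag{8}
$$

for all $\lambda>0$, with absolute constants $C_0,c_0>0$.

*Positive seeds.* Apply (8) to $A'$ with $\lambda=p^{-1/2}$. With probability $1-o(1)$, we have $s_{\min}(A')\ge1/(2p)$. Also $\|A'\|\le p$. The gauge of Lemma 1 thus has condition number at most $2p^2\le d^3$.

*Negative seeds.* Take $N=p+km/4$ and $\lambda=n^{-4}$. There are $\binom{nm}{3km/4}\le n^{3km/4}$ sets of $N$ rows. The union bound in (8) gives a failure probability of at most

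$$
(C_0/n)^{km/4}+n^{3km/4}\exp(-c_0p)=o(1),
$$

because $k\log n=o(n)$. For large $e$, we have $\sqrt N-\sqrt{p-1}\ge1$ and $n^4\le d$. We may therefore assume that every $N$-row submatrix of $A$ has $s_{\min}\ge1/d$.

Let $g$ be a $(d^c,\eta)$-student with gauge $(L,b)$. Rescaling its coordinates by a common scalar changes neither its support nor its error, so assume $\|L^{-1}\|=1$. The first $p$ rows of $L^{-1}$ form a matrix $X$ with singular values in $[d^{-c},1]$.

At least $p$ columns of $X$ have norm at least $d^{-c-1}$. Otherwise, a unit vector $v$ orthogonal to all such columns would satisfy $\|X^\top v\|<d^{-c}$. For each such column $x$, any $N$ entries of $Ax$ have joint norm at least $d^{-c-2}$, so one of them has absolute value at least $\beta=d^{-c-3}$.

Mark the entries of $AX$ with absolute value at least $\beta$. All entries of $AX$ have absolute value at most $\sqrt p\le d$. By Lemma 2 and Part 2 of Lemma 3, the tensor of some $P_{Q,j}$ has at least $\lfloor W/(C_1\log d)\rfloor^\delta$ entries of absolute value at least $d^{-C_1}$.

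Let $G$ be the degree-$\delta$ part of the $(Q,j)$ component of $L^{-1}g$. By the definition of a student, the form $(G-P_{Q,j})\circ L$ has coefficients of absolute value at most $\eta$. Its tensor has Frobenius norm at most $\eta d^{\delta/2}$. Since $\|L^{-1}\|=1$, the same bound holds for every tensor entry of $G-P_{Q,j}$.

Take $\eta=d^{-C}$ with $C=C_1+\delta$. Every large entry of $P_{Q,j}$ then gives a monomial of $G$, and hence a monomial of some component of $g$. For large $e$,

$$
\|g\|_0\ge\frac1{\delta!}\Big\lfloor\frac{W}{C_1\log d}\Big\rfloor^\delta\ge d^{\delta-\varepsilon}.\qquad∎
$$

**Remark (Linearly many terms).** The monomial count in the proof of Theorem 2 does not depend on the number of columns of $X$. We may therefore append decoupled equations $\dot v=-v$ until the dimension is $d'=d^2$. For every $\delta\ge3$ and $0<\varepsilon<1/2$, this shows that it is NP-hard to distinguish $\operatorname{sp}(f)\le2d'$ from $\operatorname{sp}(f)\ge(d')^{\delta/2-\varepsilon}$. A polynomial gap thus remains even when the hidden equations average at most two terms each.
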